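\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,square,numbers]{natbib}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sign}{sign}

\title{Why does a small rotation make SignGD learn a linear classifier?\\ A proof by symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign gradient descent (SignGD), the memoryless form of Adam, can learn a nonlinear decision boundary on data for which gradient descent learns a linear one. DePavia, Charisopoulos and Willett proved that an arbitrarily small rotation of the data can remove this advantage. Their proof computes the population gradient of a Gaussian mixture in closed form and then estimates its terms. We give a short proof that does not compute the gradient. It rests on two observations: every neuron is active on at least a quarter of the data, and the activation events of different clusters are nested when the clusters share their noise. The argument covers the whole parameter range of the original theorem, and its key inequality holds for any integrable symmetric noise. As a by-product, we obtain the same limiting classifier for Adam with arbitrary momentum parameters.
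\end{abstract}

\section{Introduction}

The choice of optimizer affects which classifier a neural network learns. \citet{vasudeva} made this precise for two-layer ReLU networks trained on a mixture of three Gaussians: gradient flow finds a linear decision boundary, while SignGD finds a piecewise linear one that is closer to the Bayes rule. \citet{dcw} then showed that the effect depends on the coordinate system. However small the rotation angle, there are mixtures in the same family for which SignGD, run on the rotated data, converges to the line $x_1=-x_2$.

Their theorem comes down to one fact: the signs of the gradient do not depend on the weights. In \cite[Appendix B.1]{dcw} this is established in three stages. A truncated Gaussian calculation gives a formula for the gradient. A case analysis and a minimization bound a sum of three Gaussian distribution functions in that formula. Finally, the entries of the gradient are estimated. Since only signs are needed in the end, we ask:
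\begin{center}
\begin{minipage}{0.7\textwidth}
\centering\itshape
Can the signs of the gradient be read directly from the positions of the clusters?
\end{minipage}
\end{center}
We show that they can. A union bound over four points and a pointwise inequality replace all three stages. The only Gaussian integral that remains is $\E|Z|=\sqrt{2/\pi}$ for $Z\sim\mathcal N(0,1)$.

\paragraph{Organization.} Section~\ref{sec:overview} summarizes the argument and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the theorem and contains its entire proof. Section~\ref{sec:other} gives two supplements, on Adam and on reparameterization, which are proved in the appendix and are not needed for the theorem.

\subsection{Notation and background}
The Euclidean inner product and norm are $\ip{\cdot,\cdot}$ and $\norm{\cdot}$, and $v_i$ is coordinate $i$ of a vector $v$. Row $k$ of a matrix $W$, viewed as a column, is $w_k$; for an iterate $W_t$ it is $w_{k,t}$. The functions $\sign$ and $\ReLU(s)=\max\{s,0\}$ act entrywise, $\ind$ denotes an indicator, and $\Phi$ is the standard Gaussian distribution function. A random vector $\xi$ is \emph{symmetric} if $-\xi$ has the same law as $\xi$. As in \cite{dcw,vasudeva}, gradients are taken with the convention $\ReLU'(s)=\ind\{s\ge0\}$.

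\section{Overview of main results}\label{sec:overview}
The model is the two-layer network
\begin{equation}\label{eq:net}
f(W;x)=\sum_{k=1}^m a_k\ReLU(\ip{w_k,x}),
\end{equation}
in which $a\in\{\pm1\}^m$ is fixed and $W$ is trained. For a loss $\loss$ and a stepsize $\eta>0$, SignGD with stability constant $\epsilon=0$ is the iteration
\begin{equation}\label{eq:signgd}
W_{t+1}=W_t-\eta\sign\big(\nabla\loss(W_t)\big).
\end{equation}

\begin{theorem}[Informal; see Theorem~\ref{thm:main} and its proof]
Take the rotated mixture of \cite{dcw} and multiply each cluster center by its label. If every coordinate of the resulting vectors exceeds the mean absolute value of a noise coordinate, then SignGD on the correlation loss takes the same step at every iteration, and learns the boundary $x_1=-x_2$.
\end{theorem}

To see why, let $M$ be the smallest of these coordinates and let $\xi$ be the noise. Up to the factor $-a_k$, coordinate $i$ of a neuron's gradient is the sum of a contribution from the centers and one from the noise. The first is at least $M/4$, because the neuron is active on at least a quarter of the data. The second is at least $-\E|\xi_i|/4$, because the noise of the two classes cancels outside a slab.

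\section{Related works}\label{sec:related}

\paragraph{SignGD on the three-cluster mixture.} The data model and the closed form of its population gradient are due to \citet[Proposition 2]{vasudeva}. Theorem~\ref{thm:main} is due to \citet{dcw}, whose proof is the only earlier one that we know. We keep their reduction of the theorem to a constant sign pattern, and the split into center and noise terms is already visible in the closed form that they use. Our contribution is to bound both terms without evaluating them. For Gaussian noise this recovers their bound on the noise term, and improves their bound on the activation probability from $c/4$ to $1/4$, where $c<1$ is the constant in Assumption~\ref{as:snr}.

\paragraph{Symmetrization of ReLU gradients.} Coupling samples through their noise is a standard device. The closest use we know is by \citet{glasgow}, who pairs the inputs $z+\xi$ and $-z+\xi$ in the XOR problem, so that a difference of ReLU derivatives becomes the signed indicator of a slab. Our noise estimate applies the same device to clusters with opposite labels.

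\paragraph{Adam, sign descent and rotations.} The sensitivity of Adam \cite{adam} to the choice of basis is studied empirically in \cite{maes}, and a data-driven change of basis is proposed in \cite{egop}. Comparing Adam with sign descent along a trajectory whose gradients vary slowly is a known approach in work on margin maximization \cite{zhang,gronich}. We borrow that idea for Corollary~\ref{cor:adam}.

\section{Decision boundaries under data rotation}\label{sec:main}

\subsection{Problem setup}

\paragraph{Data distribution.} Fix $\mu_1,\mu_2,\mu_3,\sigma>0$ and an angle $\gamma$. Rotating the points $(\mu_1,\mu_2)$, $(\mu_1,-\mu_2)$ and $(-\mu_3,0)$ counterclockwise by $\gamma$ gives the cluster centers
\begin{equation}\label{eq:centers}
p=\begin{bmatrix}\mu_1\cos\gamma-\mu_2\sin\gamma\\ \mu_1\sin\gamma+\mu_2\cos\gamma\end{bmatrix},\quad
q=\begin{bmatrix}\mu_1\cos\gamma+\mu_2\sin\gamma\\ \mu_1\sin\gamma-\mu_2\cos\gamma\end{bmatrix},\quad
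r=-\mu_3\begin{bmatrix}\cos\gamma\\ \sin\gamma\end{bmatrix}.
\end{equation}
The law of $\xi\sim\mathcal N(0,\sigma^2\mathbb I_2)$ is unchanged by rotation, so the distribution $\mathcal D^{(\gamma)}$ of \cite{dcw} is that of
\begin{equation}\label{eq:mixture}
(x,y)=\begin{cases}
(p+\xi,\,+1)&\text{with probability }1/4,\\
(q+\xi,\,+1)&\text{with probability }1/4,\\
(r+\xi,\,-1)&\text{with probability }1/2,
\end{cases}
\end{equation}
where the cluster is chosen independently of $\xi$. The hypotheses of \cite{dcw} are the following.

\begin{assumption}\label{as:real}
With $\mu=\mu_2$ and $\omega=(\mu_1+\mu_3)/\mu$, we have $\mu_1=\frac\mu2(\omega-\frac1\omega)$ and $\mu_3=\frac\mu2(\omega+\frac1\omega)$.
\end{assumption}

\begin{assumption}\label{as:snr}
With $S=\mu/\sigma$ and $c=\Phi\big(S\min\{1,\frac12(\omega-\frac1\omega)\}\big)$, we have $\omega>\sqrt{2/c}$ and
\begin{equation}\label{eq:snr}
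\frac1S\le\sqrt{\frac\pi2}\left(\frac12\Big(c\,\omega-\frac2\omega\Big)\sin\gamma-\cos\gamma\right).
\end{equation}
\end{assumption}

The only property of $c$ that we use is $c\le1$.

\paragraph{Training objective.} The objective is the correlation loss $\loss^{(\gamma)}(W)=\E[-y f(W;x)]$, where $(x,y)\sim\mathcal D^{(\gamma)}$. Its gradient is
\begin{equation}\label{eq:grad}
\nabla_{w_k}\loss^{(\gamma)}(W)=-a_k\,g(w_k),\qquad g(w):=\E\big[y\,x\,\ind\{\ip{w,x}\ge0\}\big].
\end{equation}
For $w_k\ne0$ this follows by dominated convergence, since $\ip{w_k,x}\neq0$ almost surely. For $w_k=0$ it is the convention on $\ReLU'$.

\subsection{SignGD takes the same step at every iteration}

The following is the theorem of \cite[Section 4.2]{dcw}.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,\pi/4]$ and suppose that Assumptions~\ref{as:real} and~\ref{as:snr} hold. For every $a\in\{\pm1\}^m$, every $\eta>0$ and every $W_0\in\R^{m\times2}$, the iterates \eqref{eq:signgd} for $\loss^{(\gamma)}$ satisfy
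\begin{equation}\label{eq:direction}
\lim_{t\to\infty}\frac{w_{k,t}}{\norm{w_{k,t}}}=\frac{a_k}{\sqrt2}[1,1]^\T,\qquad k=1,\dots,m.
\end{equation}
If both signs occur in $a$, then the network with these limiting weights has decision boundary $\{x: x_1=-x_2\}$, and at every $x$ off this line
\begin{equation}\label{eq:rule}
\lim_{t\to\infty}\sign f(W_t;x)=\sign(x_1+x_2).
\end{equation}
\end{theorem}

The two qualifications attached to \eqref{eq:rule} are left implicit in \cite{dcw}, and neither can be dropped. If all the $a_k$ agree, then $f$ cannot take both signs. On the line itself, \eqref{eq:trajectory} below gives $f(W_t;x)=f(W_0;x)$ for all $t$, and this need not be zero.

We deduce the theorem from one inequality, which is proved in Section~\ref{sec:lemma}.

\begin{lemma}\label{lem:key}
Let $(x,y)$ be as in \eqref{eq:mixture}, where $\xi$ is any integrable symmetric random vector in $\R^d$, and $p,q,r\in\R^d$ satisfy $p+q+2\lambda r=0$ for some $\lambda>0$. If $\min\{p_i,q_i,-r_i\}\ge M\ge0$ for a coordinate $i$, then
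\[
g_i(w)\ge\frac{M-\E|\xi_i|}{4}\qquad\text{for every }w\in\R^d.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Multiply \eqref{eq:snr} by $\mu\sqrt{2/\pi}$ and use $c\,\omega-2/\omega<\omega-1/\omega$. For $i=1,2$ this gives
\begin{equation}\label{eq:margin}
\E|\xi_i|=\sigma\sqrt{2/\pi}\;<\;\mu_1\sin\gamma-\mu_2\cos\gamma=:M.
\end{equation}
The centers \eqref{eq:centers} satisfy $p+q+2(\mu_1/\mu_3)r=0$. Because $0<\sin\gamma\le\cos\gamma$ and $\mu_1\le\mu_3$, every coordinate of $p$, $q$ and $-r$ is at least $M$. By Lemma~\ref{lem:key}, both coordinates of $g(w)$ are positive for every $w$. Hence \eqref{eq:signgd} and \eqref{eq:grad} give
\begin{equation}\label{eq:trajectory}
w_{k,t}=w_{k,0}+\eta t\,a_k[1,1]^\T.
\end{equation}
In particular $w_{k,t}/(\eta t)\to a_k[1,1]^\T$, which proves \eqref{eq:direction}. If $n_+$ of the $a_k$ are positive and $n_-$ are negative, then
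\[
\frac{f(W_t;x)}{\eta t}=f\Big(\frac{W_t}{\eta t};x\Big)\longrightarrow n_+\ReLU(x_1+x_2)-n_-\ReLU(-x_1-x_2).
\]
The right side is $\sqrt2$ times the output of the network with weights \eqref{eq:direction}, and its sign is $\sign(x_1+x_2)$ when $n_+,n_-\ge1$.
\end{proof}

\subsection{Symmetry fixes the signs of the gradient}\label{sec:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $w$ and put $I_v=\ind\{\ip{w,v+\xi}\ge0\}$ for $v=p,q,r$, with the same $\xi$ in all three. By \eqref{eq:mixture} and the definition of $g$,
\begin{equation}\label{eq:split}
4g_i(w)=\E\big[p_iI_p+q_iI_q-2r_iI_r\big]+\E\big[\xi_i(I_p-I_r)\big]+\E\big[\xi_i(I_q-I_r)\big].
\end{equation}

\emph{The centers.} Since
\[
(p+\xi)+(q-\xi)+\lambda(r+\xi)+\lambda(r-\xi)=0,
\]
at least one of the four points in parentheses has a nonnegative inner product with $w$. The union bound and the symmetry of $\xi$ give $\E[I_p+I_q+2I_r]\ge1$. So the first term of \eqref{eq:split} is at least $M$.

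\emph{The noise.} The indicators $I_p$ and $I_r$ compare the same scalar $\ip{w,\xi}$ with two fixed thresholds. Thus $I_p-I_r=s\ind_B$ for an event $B$ and a nonrandom sign $s$, and
\[
\E\big[\xi_i(I_p-I_r)\big]=\E[s\xi_i\ind_B]\ge\E\min\{s\xi_i,0\}=-\tfrac12\E|\xi_i|.
\]
The same holds with $q$ in place of $p$. Adding the three bounds proves the lemma.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The assumptions entered only through \eqref{eq:margin} and $\mu_1\le\mu_3$, so the theorem holds under these two weaker conditions.

\paragraph{Other angles.} Let $\gamma$ be any angle that is not a multiple of $\pi/2$, and set
\[
u=\sign\big([\cos\gamma,\sin\gamma]^\T\big),\qquad
M=\mu_1\min\{|{\cos\gamma}|,|{\sin\gamma}|\}-\mu_2\max\{|{\cos\gamma}|,|{\sin\gamma}|\}.
\]
Suppose that $\mu_1\le\mu_3$ and $M>\sigma\sqrt{2/\pi}$. Applying Lemma~\ref{lem:key} to the features $(u_1x_1,u_2x_2)$ shows that $\sign g(w)=u$ for all $w$. The theorem therefore holds with $u$ in place of $[1,1]^\T$ and $\ip{u,x}$ in place of $x_1+x_2$.

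Such mixtures exist at every one of these angles: under Assumption~\ref{as:real}, take $\mu=\sigma$ and $\omega$ large. These values lie in the range $\omega\ge1+\sqrt2$, $2/3\le\sigma/\mu\le5/4$, which \cite{dcw} quotes for the nonlinear boundary of \cite[Theorem 2]{vasudeva} on unrotated data. The contrast between rotated and unrotated data drawn in \cite{dcw} thus carries over.

\section{Implicit bias under momentum and reparameterization}\label{sec:other}

\subsection{Momentum does not change the limit}\label{sec:adam}
In \cite{dcw}, Adam with momentum is observed experimentally to reach the same boundary as SignGD. The lower bound of Lemma~\ref{lem:key} is uniform in $w$, and this suffices to prove the observation for the population loss.

\begin{corollary}\label{cor:adam}
Theorem~\ref{thm:main} remains true if SignGD is replaced by Adam (Appendix~\ref{app:methods}) with $\epsilon=0$ and any $\beta_1,\beta_2\in[0,1)$.
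\end{corollary}

\subsection{EGOP-reparameterization removes the dependence on the angle}\label{sec:egop}
The paper \cite{dcw} also proves an equivariance result that is independent of Theorem~\ref{thm:main}. We include it for completeness; the proof in Appendix~\ref{app:egop} is a condensed form of theirs.

Let $f(\theta;x)$ be any feed-forward network, so that the input $x\in\R^d$ enters only through its product with the first weight matrix. For an orthogonal matrix $U$, any data distribution and any loss $\ell$, let $\loss_U(\theta)=\E\,\ell(y;f(\theta;Ux))$. Given a distribution $\rho$ on parameters that is invariant under orthogonal maps, the expected gradient outer product (EGOP) of \cite{egop} is
\[
P_U=\E_{\theta\sim\rho}\big[\nabla\loss_U(\theta)\nabla\loss_U(\theta)^\T\big].
\]
We assume that these expectations are finite, and let $V_U$ be an orthogonal matrix of eigenvectors of $P_U$. Eigenvectors are not unique, so the choices for different $U$ must be matched. We follow the convention of \cite[Appendix B.2.3]{dcw}: when the change of data conjugates a matrix $P$ with chosen eigenbasis $V$ into $Q^\T PQ$, the eigenbasis chosen for the latter is $Q^\T V$.

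\begin{proposition}[\cite{dcw}]\label{prop:egop}
Run a deterministic first-order method on $\theta\mapsto\loss_U(V_U\theta)$ from a fixed $\theta_0$. The iterates $\theta_t$ do not depend on $U$, and $f(V_U\theta_t;x)=f(V_{\mathbb I}\theta_t;U^\T x)$ for all $t$ and $x$.
\end{proposition}

\section{Conclusions and future work}
SignGD learns a linear classifier on the rotated mixture once the centers, multiplied by their labels, lie far enough inside a single quadrant. It is enough that their distance from the axes exceed the mean absolute value of a noise coordinate. Lemma~\ref{lem:key} uses only the symmetry of the noise, and condition \eqref{eq:margin} is not claimed to be necessary. In particular, the experiments of \cite{dcw} at $\gamma=\pi/32$ show a linear boundary even though $q$ lies outside the first quadrant. Explaining that regime is a natural next step.

\appendix

\section{Review of Adam}\label{app:methods}
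Write $G_t=\nabla\loss(W_t)$. With the usual bias correction and $\epsilon=0$, Adam \cite{adam} is the iteration
\[
W_{t+1}=W_t-\eta\,\frac{\widehat m_t}{\sqrt{\widehat v_t}},\qquad
\widehat m_t=\frac{\sum_{\tau=0}^t\beta_1^\tau\,G_{t-\tau}}{\sum_{\tau=0}^t\beta_1^\tau},\qquad
\widehat v_t=\frac{\sum_{\tau=0}^t\beta_2^\tau\,G_{t-\tau}^{2}}{\sum_{\tau=0}^t\beta_2^\tau}.
\]
All operations are entrywise, and $0^0=1$. The choice $\beta_1=\beta_2=0$ gives \eqref{eq:signgd}.

\section{Proofs}

\subsection{Proofs from Section~\ref{sec:adam}}
\begin{proof}[Proof of Corollary~\ref{cor:adam}]
By Lemma~\ref{lem:key} and \eqref{eq:margin}, we have $\delta\le g_i(w)\le K$ for all $w$ and $i$, where $\delta=(M-\sigma\sqrt{2/\pi})/4>0$ and $K=\E\norm{x}$. Fix a neuron $k$, and write $z_t=w_{k,t}$ and $z_{t+1}=z_t+\eta a_k h_t$. By \eqref{eq:grad}, coordinate $i$ of $h_t$ equals
\begin{equation}\label{eq:ratio}
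\frac{\sum_{\tau=0}^t\beta_1^\tau R_{t,\tau}}{\sum_{\tau=0}^t\beta_1^\tau}
\left(\frac{\sum_{\tau=0}^t\beta_2^\tau R_{t,\tau}^2}{\sum_{\tau=0}^t\beta_2^\tau}\right)^{-1/2},
\qquad R_{t,\tau}:=\frac{g_i(z_{t-\tau})}{g_i(z_t)}\in\Big[\frac\delta K,\frac K\delta\Big].
\end{equation}
The coordinates of $h_t$ thus lie between two positive constants. So $\norm{z_t}\to\infty$ while the steps stay bounded, and for each fixed $\tau$,
\[
\left\lVert\frac{z_{t-\tau}}{\norm{z_{t-\tau}}}-\frac{z_t}{\norm{z_t}}\right\rVert\le\frac{2\norm{z_{t-\tau}-z_t}}{\norm{z_t}}\longrightarrow0.
\]
The function $g$ depends only on the direction of its argument. It is continuous on the unit circle by dominated convergence, since lines have probability zero, and hence uniformly continuous there. As $g_i\ge\delta$, it follows that $R_{t,\tau}\to1$ for each fixed $\tau$. The $R_{t,\tau}$ are bounded and the weights $\beta_j^\tau$ are summable, so both averages in \eqref{eq:ratio} tend to $1$. Therefore $h_t\to[1,1]^\T$, and averaging over time gives $w_{k,t}/(\eta t)\to a_k[1,1]^\T$. In the proof of Theorem~\ref{thm:main}, all the conclusions were derived from this limit.
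\end{proof}

\subsection{Proofs from Section~\ref{sec:egop}}\label{app:egop}
\begin{proof}[Proof of Proposition~\ref{prop:egop}]
Let $Q$ be the linear map on parameters that multiplies the first weight matrix by $U$ on the right and fixes all other entries. It preserves the Euclidean norm, so it is orthogonal, and $f(\theta;Ux)=f(Q\theta;x)$. Hence $\loss_U(\theta)=\loss_{\mathbb I}(Q\theta)$ and $\nabla\loss_U(\theta)=Q^\T\nabla\loss_{\mathbb I}(Q\theta)$. Since $Q$ preserves $\rho$, we get $P_U=Q^\T P_{\mathbb I}Q$, and so $V_U=Q^\T V_{\mathbb I}$. Consequently
\[
f(V_U\theta;Ux)=f(V_{\mathbb I}\theta;x)
\qquad\text{and}\qquad
\loss_U(V_U\theta)=\loss_{\mathbb I}(V_{\mathbb I}\theta)
\]
for all $\theta$ and $x$. By the second identity, the method is run on the same objective for every $U$ and produces the same iterates. The first identity, with $U^\T x$ in place of $x$, is the remaining claim.
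\end{proof}

\end{document}
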